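\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}

\begin{document}
\title[Arbitrarily small errors]{The effect of arbitrarily small errors on accelerated proximal forward-backward algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Accelerated proximal methods for minimizing a sum of two convex functions are often run with errors, and in superiorization the errors are introduced on purpose. This paper asks whether, on a fixed problem and from a fixed starting point, sufficiently small errors have a small effect. For FISTA the answer is negative. We construct a smooth convex function on a Hilbert space, with a prescribed convex body as its solution set, and a starting point from which two arbitrarily small errors can steer FISTA to any minimizer. We also construct a continuous problem on which no sequence of positive bounds on the errors, however fast it decays, keeps the function values bounded. Hence the adaptive error condition of Reem and De Pierro cannot be replaced by one fixed in advance. In contrast, for subcritical parameters, such as those of Chambolle and Dossal, every run on every solvable problem is stable uniformly in time, and neither phenomenon occurs.
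\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background:}
A standard task in inverse problems and signal processing is to minimize $F=f+g$ over a real Hilbert space $H$, where $f$ and $g$ are convex, $f'$ is Lipschitz continuous, and $g$ is lower semicontinuous. The method FISTA of Beck and Teboulle \cite{BT}, which extends a method of Nesterov \cite{Nesterov}, alternates the forward-backward operator $p$ with an extrapolation governed by parameters $t_k$. It achieves $F(x_k)-\min F=O(1/k^2)$. Reem and De Pierro \cite{RD} analyzed the inexact version
\begin{equation*}
x_k=p(y_k)+e_k,
\end{equation*}
where $y_k$ is the extrapolated point and $e_k$ is an error. Two features of their paper lead to the question treated here.

The first is the condition on the errors. Usually errors are bounded by numbers which are fixed in advance \cite{AD,SLB,VSBV}. The bound in \cite{RD} is adaptive: it involves the oscillation of $F$ on a ball around the current iterate \cite[Remarks 2.4--2.5]{RD}. The reason is that $e_k$ is added after the proximal step, so this step does not control $g(x_k)$, and a continuous convex function on an infinite dimensional space can be unbounded on a ball \cite[Example 7.11]{BB}.

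The second feature is the link with superiorization \cite{CDH}. In \cite[Section 4]{RD} it is proposed to consider all the perturbed sequences of a resilient algorithm, and to look among them for one whose limit is better with respect to a secondary cost function.

Both features raise the same question. \emph{If the problem and the starting point are fixed, do sufficiently small errors have a small effect?} It has two precise forms.
\begin{enumerate}[(Q1)]
\item If $g$ is finite, do there exist positive numbers $\epsilon_k$, which may depend on the problem and on the starting point, such that $\|e_k\|\leq\epsilon_k$ for all $k$ implies $F(x_k)\to\min F$?
\item Does the set of minimizers which the perturbed sequences can reach shrink to a point when the allowed size of the errors tends to zero?
\end{enumerate}

Without extrapolation, a perturbed sequence stays within distance $\sum_k\|e_k\|$ of the exact one, because $p$ is nonexpansive. For accelerated methods the known results do not give such a comparison. Chambolle and Dossal \cite{CD} proved weak convergence of the iterates when $t_k$ grows like $k/a$ with $a>2$, and this was extended to general parameters and to errors in \cite{AC,ACCR,AD}. For the original parameters, which grow like $k/2$, convergence of the iterates was proved in 2025 by Jang and Ryu \cite{JR} and by Bo\c{t}, Fadili and Nguyen \cite{BFN}. Salzo \cite{Salzo} showed that it survives suitably summable errors, and Bauschke and Tung \cite{BTung} showed that for both choices of parameters it need not be strong. The perturbation theorems in these works say that a perturbed sequence converges weakly to \emph{some} minimizer, but not how far this minimizer is from the limit of the exact sequence.

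The closest work known to us is that of Attia and Koren \cite{AK}. For each $\epsilon>0$ they construct a smooth convex function on $\R$ on which two runs of Nesterov's method, started at distance $\epsilon$, separate exponentially fast up to a distance independent of $\epsilon$. Their function depends on $\epsilon$. Thus their result excludes a modulus of continuity common to all problems, but it does not decide whether a given run on a given problem is stable.

\subsection{Contribution:}
We show that for FISTA both answers are negative. Theorem \ref{thm:Onto} gives one smooth convex function and one point $x^\circ$ such that the map which assigns to a starting point the limit of FISTA sends \emph{every neighborhood of $x^\circ$ onto the whole solution set}. This set can be, for instance, a ball of any finite or countable dimension. The same effect is obtained from $x^\circ$ itself with two arbitrarily small errors. Theorem \ref{thm:NoTolerance} gives a continuous and coercive $F$ with a unique minimizer such that, for every sequence of positive numbers $\epsilon_k$, some errors with $\|e_k\|\leq\epsilon_k$ lead to $\limsup_k F(x_k)=\infty$. So the adaptivity in \cite{RD} is not a by-product of the proof.

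We also show that the parameters are responsible. Those of FISTA satisfy $t_k^2-t_{k-1}^2=t_k$. If instead $\limsup_k(t_k^2-t_{k-1}^2)/t_k<1$, which still allows the rate $O(1/k^2)$, then every exact run on every solvable problem is stable in norm, uniformly in time (Theorem \ref{thm:Stable}). This holds even if the run converges only weakly, and it makes both answers positive. Among parameters for which $(t_k^2-t_{k-1}^2)/t_k$ converges we thus obtain a necessary and sufficient condition (Corollary \ref{cor:Dichotomy}). To the best of our knowledge these results are new.

Several ingredients come from elsewhere. The energy estimates of Lemma \ref{lem:Standard} are standard \cite{AC,ACCR,AP,BT,CD}, and the recursion in Lemma \ref{lem:Fejer} goes back to Alvarez and Attouch \cite{AA}. Our limit system is the differential equation of Su, Boyd and Cand\`es \cite{SBC} in another time variable. The counterexamples are built inductively, as is the one in \cite{AK}, and they pass through successive coordinates of $\ell_2$, as does Hundal's example \cite{Hundal}. Their mechanism is borrowed from the mechanics of impacts, where a motion near a corner may depend discontinuously on the initial data (see, e.g., \cite{Ballard}).

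\subsection{Paper layout:}
Section \ref{sec:Basic} describes the scheme. Section \ref{sec:Stable} contains the positive results and Section \ref{sec:Unstable} the negative ones. Section \ref{sec:Superiorization} draws the consequences for superiorization. Three auxiliary lemmas are proved in the appendix (Section \ref{sec:Appendix}).

\section{Basic assumptions and the formulation of the scheme}\label{sec:Basic}
\subsection{Basic assumptions:}
A \emph{problem} consists of a real Hilbert space $H$, a convex function $f:H\to\R$ whose derivative is $1$-Lipschitz, and a proper, convex and lower semicontinuous $g:H\to(-\infty,\infty]$, such that $F:=f+g$ has a minimizer. The step size is $1$. A constant step size $1/L$, where $L$ is a Lipschitz constant of $f'$, reduces to this case after dividing $F$ by $L$. We write $B[x,r]$ for a closed ball. The forward-backward operator
\begin{equation*}
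p(y):=\prox_g(y-f'(y))
\end{equation*}
is nonexpansive \cite[Chapters 12 and 18]{BC}. By \cite[Lemma 2.3]{BT} and \cite[Lemma 3.1]{RD},
\begin{equation}\label{eq:Basic}
F(p(y))+\tfrac12\|p(y)-x\|^2\leq F(x)+\tfrac12\|y-x\|^2,\quad\forall\,x,y\in H.
\end{equation}
The function $F\circ p$ is continuous, because $g(\prox_g x)+\frac12\|x-\prox_g x\|^2$ is the Moreau envelope of $g$, which is continuous.

\subsection{The definition of the scheme:}
We fix parameters $t_k\geq1$, $k\geq2$, such that
\begin{equation*}
\theta_k:=\frac{t_k^2-t_{k-1}^2}{t_k}\in[0,1],\quad\forall\,k\geq3.
\end{equation*}
Then $t_{k-1}\leq t_k\leq t_{k-1}+1$, so $t_k\leq2t_{k-1}$ and $\sum_k1/t_k=\infty$. The \emph{run} from $x_1\in H$ with errors $(e_k)_{k\geq2}$ is defined by $y_2:=x_1$ and
\begin{equation*}
x_k=p(y_k)+e_k,\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1}),\qquad\beta_k:=\frac{t_k-1}{t_{k+1}},\qquad k\geq2.
\end{equation*}
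It is \emph{exact} if all the errors vanish.

We call the parameters \emph{subcritical} if $\limsup_k\theta_k<1$ and \emph{critical} if $\theta_k\to1$. For FISTA $\theta_k\equiv1$. For $t_k=1+(k-2)/a$, $a\geq2$, we have $\theta_k\to2/a$. The non-accelerated method has $t_k\equiv1$ and $\theta_k\equiv0$.

\subsection{The conditions on the error terms:}
The following notions formalize the question of Section \ref{sec:Intro}.

\begin{defin}
An exact run $(\bar x_k)$ is \emph{stable} if for each $\epsilon>0$ there is $\nu>0$ such that $\sup_k\|x_k-\bar x_k\|\leq\epsilon$ for every run which satisfies
\begin{equation}\label{eq:Budget}
\|x_1-\bar x_1\|+\sum_{k=2}^\infty t_k\|e_k\|\leq\nu.
\end{equation}
A \emph{tolerance sequence} for a problem and a point $x_1$ is a sequence of positive numbers $(\epsilon_k)_{k\geq2}$ such that $F(x_k)\to\min F$ for every run from $x_1$ with $\|e_k\|\leq\epsilon_k$ for all $k$.
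\end{defin}

\begin{remark}\label{rem:Convert}
Let $(x_k)$ be an exact run, let $\Delta_1,\Delta_2,\ldots\in H$ be arbitrary, and put $\Delta_0:=0$. Since $p$ is nonexpansive and $\beta_k\in[0,1]$, the sequence $(x_k+\Delta_k)$ is a run whose errors satisfy
\begin{equation*}
\|e_k\|\leq\|\Delta_k\|+2\|\Delta_{k-1}\|+\|\Delta_{k-2}\|.
\end{equation*}
\end{remark}

\section{The stability theorem}\label{sec:Stable}
In this section we assume, after a translation, that $F(0)=\min F=0$. Given a run, put $p_1:=x_1$, $e_1:=0$, and for $k\geq2$
\begin{gather*}
p_k:=p(y_k),\qquad F_k:=F(p_k),\qquad v_k:=p_k-p_{k-1},\\
z_k:=p_k+(t_k-1)v_k,\qquad W_k:=t_k^2F_k+\tfrac12\|z_k-p_k\|^2.
\end{gather*}
For $k\geq3$ we have $y_k=p_{k-1}+\beta_{k-1}v_{k-1}+d_k$, where $d_k:=e_{k-1}+\beta_{k-1}(e_{k-1}-e_{k-2})$, and
\begin{equation}\label{eq:d}
\sum_{k\geq3}t_k\|d_k\|\leq8\sum_{k\geq2}t_k\|e_k\|.
\end{equation}
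A bar marks the quantities which belong to an exact run $(\bar x_k)$. The proof of Theorem \ref{thm:Stable} uses two lemmas. The first collects standard estimates and is proved in the appendix.

\begin{lem}\label{lem:Standard}
\begin{enumerate}[(i)]
\item For all $k\geq3$ and $w\in H$,
\begin{equation}\label{eq:Energy}
t_k^2F_k+\tfrac12\|z_k-w\|^2\leq\big(t_{k-1}^2-(1-\theta_k)t_k\big)F_{k-1}+t_kF(w)+\tfrac12\|z_{k-1}+t_kd_k-w\|^2.
\end{equation}
\item For each $R>0$ there is $B>0$ such that every run with $\|x_1\|\leq R$ and $\sum_kt_k\|e_k\|\leq1$ satisfies $\max\{\|p_k\|,\|z_k\|,t_k^2F_k\}\leq B$ for all $k\geq2$.
\item If the parameters are subcritical, then these runs satisfy $W_k\to0$, and $B$ can be chosen so that also $\sum_{k\geq2}t_kF_k\leq B$ and $\sum_{k\geq2}t_k\|v_k\|^2\leq B$.
\end{enumerate}
\end{lem}

The second lemma says that an exact run hardly moves away from a point at which $F$ is small.

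\begin{lem}\label{lem:Fejer}
Let the parameters be subcritical, let $(\bar x_k)$ be an exact run, and let $B>0$. There are $c_k\geq0$ with $\sum_kc_k<\infty$ such that for all $k\geq2$ and $w\in B[0,B]$,
\begin{equation*}
D_k(w):=\tfrac12\|\bar x_k-w\|^2-\tfrac12\|\bar x_{k-1}-w\|^2\leq t_kF(w)+c_k.
\end{equation*}
\end{lem}

\begin{proof}
Since $\langle\bar v_k,\bar x_k-w\rangle=D_k(w)+\frac12\|\bar v_k\|^2$, we have
\begin{equation*}
\tfrac12\|\bar y_{k+1}-w\|^2=\tfrac12\|\bar x_k-w\|^2+\beta_kD_k(w)+\tfrac12(\beta_k+\beta_k^2)\|\bar v_k\|^2.
\end{equation*}
Hence \eqref{eq:Basic} gives $D_{k+1}(w)\leq\beta_kD_k(w)+\|\bar v_k\|^2+F(w)$. Let $c_2:=\sup_{\|w\|\leq B}|D_2(w)|$ and $c_{k+1}:=\beta_kc_k+\|\bar v_k\|^2$. The inequality follows by induction, because $\beta_kt_k+1\leq t_{k+1}$. Finally, $c_k=t_kc_k-t_{k+1}c_{k+1}+t_{k+1}\|\bar v_k\|^2$, so $\sum_kc_k<\infty$ by Lemma \ref{lem:Standard}(iii).
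\end{proof}

\begin{thm}\label{thm:Stable}
If the parameters are subcritical, then every exact run on every problem is stable.
\end{thm}

\begin{proof}
The exact run may stay far from all the minimizers, so we use it as a moving comparison point in \eqref{eq:Energy}. Its motion is estimated by applying Lemma \ref{lem:Fejer} to averages of \emph{future} perturbed iterates. Let $B$ correspond to $R:=\|\bar x_1\|+1$ in Lemma \ref{lem:Standard}, and consider a run which satisfies \eqref{eq:Budget} with $\nu\leq1$.

\step{1} Put $R_k:=t_k^2F_k+\frac12\|z_k-\bar x_k\|^2$. From \eqref{eq:Energy} with $w=\bar x_k$, and from $t_k\|d_k\|\leq8$,
\begin{equation}\label{eq:R}
R_k\leq R_{k-1}-(1-\theta_k)t_kF_{k-1}+t_k\bar F_k+D_k(z_{k-1})+(2B+4)t_k\|d_k\|.
\end{equation}
The function $D_k$ is affine with derivative $-\bar v_k$. Hence, for any $w_k\in B[0,B]$,
\begin{equation}\label{eq:D}
D_k(z_{k-1})\leq t_kF(w_k)+c_k+\langle\bar v_k,w_k-z_{k-1}\rangle.
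\end{equation}

\step{2} Fix $M\geq1$ and integers $2\leq K<N$. Put $\gamma_k:=1/(Mt_k)$ and define, backwards in $k$,
\begin{equation*}
a_N:=p_N,\qquad a_k:=\gamma_kp_k+(1-\gamma_k)a_{k+1}\quad(K<k<N).
\end{equation*}
Let $w_k:=(1-\theta_k)p_{k-1}+\theta_ka_k\in B[0,B]$ for $K<k\leq N$. By convexity,
\begin{equation*}
t_kF(w_k)-(1-\theta_k)t_kF_{k-1}\leq(t_k^2-t_{k-1}^2)F(a_k),\qquad F(a_k)\leq F_N+\sum_{j=k}^{N-1}\gamma_jF_j.
\end{equation*}
After changing the order of summation we obtain
\begin{equation}\label{eq:Values}
\sum_{k=K+1}^N\big(t_kF(w_k)-(1-\theta_k)t_kF_{k-1}\big)\leq t_N^2F_N+\sum_{j=K+1}^{N-1}t_j^2\gamma_jF_j\leq t_N^2F_N+\frac BM.
\end{equation}

\step{3} Let $b_k:=a_k-p_{k-1}$ for $K<k\leq N$, and $b_{N+1}:=0$. Then $b_k=v_k+(1-\gamma_k)b_{k+1}$, so the convexity of $\|\cdot\|^2$ gives
\begin{equation*}
\|b_k\|^2\leq Mt_k\|v_k\|^2+(1-\gamma_k)\|b_{k+1}\|^2.
\end{equation*}
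By summing, $\|b_{K+1}\|^2+\sum_{k=K+1}^N\gamma_k\|b_{k+1}\|^2\leq MB$. Since $\gamma_{k+1}\leq\gamma_k\leq1$, it follows that $\sum_{k=K+1}^N\|b_k\|^2/t_k\leq M^2B$. Now $w_k-z_{k-1}=\theta_kb_k-(t_{k-1}-1)v_{k-1}$. Thus, with $V_K:=\sum_{k>K}t_k\|\bar v_k\|^2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Cross}
\sum_{k=K+1}^N\langle\bar v_k,w_k-z_{k-1}\rangle\leq(M+1)\sqrt{BV_K}.
\end{equation}

\step{4} We sum \eqref{eq:R} over $K<k\leq N$ and use \eqref{eq:d} and \eqref{eq:D}--\eqref{eq:Cross}. The term $t_N^2F_N$ cancels, and for all $N>K$
\begin{equation*}
\tfrac12\|z_N-\bar x_N\|^2\leq\frac BM+\Big[(M+1)\sqrt{BV_K}+\sum_{k>K}(t_k\bar F_k+c_k)\Big]+R_K+8(2B+4)\nu.
\end{equation*}
Given $\epsilon>0$, put $\epsilon':=\epsilon^2/100$. First choose $M$ such that $B/M\leq\epsilon'$. Next choose $K$ such that the bracket is at most $\epsilon'$ and $\bar W_k\leq\epsilon'$ for all $k\geq K$. These choices do not depend on the perturbed run. Since $p$ and $F\circ p$ are continuous, for all sufficiently small $\nu\leq\epsilon/2$ we have
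\begin{equation*}
R_K+8(2B+4)\nu\leq\bar W_K+\epsilon',\qquad\|p_k-\bar x_k\|\leq\epsilon/2\quad(k\leq K).
\end{equation*}
Then $\|z_N-\bar z_N\|\leq\sqrt{8\epsilon'}+\sqrt{2\bar W_N}<\epsilon/2$ for all $N>K$. The vector $p_N-\bar x_N$ is a convex combination of $p_{N-1}-\bar x_{N-1}$ and $z_N-\bar z_N$. Hence $\|p_N-\bar x_N\|\leq\epsilon/2$ for all $N$, and so $\|x_N-\bar x_N\|\leq\epsilon$.
\end{proof}

\begin{cor}\label{cor:Tolerance}
If the parameters are subcritical and $g$ is finite, then every starting point has a tolerance sequence. It can be chosen so that $t_k^2(F(x_k)-\min F)\to0$ for all the runs which it allows.
\end{cor}

\begin{proof}
A finite lower semicontinuous convex function on $H$ is continuous \cite[Chapter 8]{BC}, so $F\leq1$ on $B[0,4r]$ for some $r>0$. For every $x\in H$ and $\|h\|\leq2r$,
\begin{equation}\label{eq:Radius}
0\leq F(x+h)\leq\tfrac12F(2x)+\tfrac12F(2h)\leq\tfrac12F(2x)+\tfrac12.
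\end{equation}
A convex function which is bounded on a ball is Lipschitz on every smaller concentric ball \cite[Lemma 3.3]{RD}. So $F$ has a Lipschitz constant $\Lambda_k>0$ on $B[\bar x_k,r]$, where $(\bar x_k)$ is the exact run from the given point. Let $\nu\leq1$ correspond to $\epsilon:=r/2$ in Theorem \ref{thm:Stable}, and put
\begin{equation*}
\epsilon_k:=\min\big\{2^{-k}\nu/t_k,\ r/2,\ 1/(kt_k^2\Lambda_k)\big\}.
\end{equation*}
If $\|e_k\|\leq\epsilon_k$ for all $k$, then $x_k,p_k\in B[\bar x_k,r]$, and hence $t_k^2F(x_k)\leq W_k+1/k\to0$.
\end{proof}

\begin{remark}\label{rem:Double}
Suppose that $F$ is bounded on bounded sets, as every finite $F$ is when $\dim H<\infty$. Then it is Lipschitz on bounded sets, and Lemma \ref{lem:Standard}(ii) shows that tolerance sequences exist also for critical parameters: it suffices that $\sum_kt_k\epsilon_k\leq1$.
\end{remark}

\section{The instability theorems}\label{sec:Unstable}
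In this section the parameters are critical. We use the recursion
\begin{equation}\label{eq:Three}
y_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_{k-1}}{t_k},\qquad z_k=z_{k-1}-t_kG_k,\qquad x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_k}{t_k},
\end{equation}
and call $G_k$ the \emph{force}. If $z_1=x_1$ and $G_k=f'(y_k)$, this is the exact run for $g=0$. Clearly
\begin{equation}\label{eq:Hull}
x_k,y_k\in\conv\{x_K,z_K,\ldots,z_k\},\quad\forall\,k>K.
\end{equation}
Suppose that $G_k=\phi'(y_k)$ for all $k>N\geq2$, where $\phi$ is convex, $\phi'$ is $1$-Lipschitz and $\min\phi=\phi(0)=0$. Then the one-step inequality \eqref{eq:Energy}, with $w=0$, gives
\begin{equation}\label{eq:Trap}
\|z_k\|^2\leq\|z_N\|^2+2t_N^2\phi(x_N),\quad\forall\,k\geq N.
\end{equation}

Our functions are assembled from the following pieces. For $\omega\in(0,1]$ let $\psi_\omega(a):=\int_0^a\min\{1,\max\{0,s/\omega\}\}\,ds$. For a nonempty closed convex set $A$ let $\Psi_{\omega,A}(x):=\psi_\omega(\dist(x,A))$. This is a Moreau envelope of the distance function. It is convex, it vanishes exactly on $A$, and its derivative
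\begin{equation}\label{eq:Huber}
\Psi_{\omega,A}'(x)=\frac{x-P_Ax}{\max\{\omega,\|x-P_Ax\|\}}
\end{equation}
has norm at most $1$ and is $(1/\omega)$-Lipschitz. Here $P_A$ is the projection onto $A$. We also put $q(a):=\psi_1(|a|)$.

The idea is as follows. The iterate slides down a coordinate axis towards a family of mirrors. The first mirror which it meets sends it up a new axis to almost the same height, and there the process is repeated. At the $n$-th repetition, the identity of the first mirror is decided by a coordinate of the starting point of size less than $100^{-n}$.

We begin with the response of \eqref{eq:Three} to a weak force. Let $h$ be a convex function on a Hilbert space such that $h'$ is bounded and Lipschitz. By Picard iteration, for each $\xi$ the system
\begin{equation*}
Z(u)=\xi-\int_0^uh'(X(s))\,ds,\qquad X(u)=\frac1u\int_0^uZ(s)\,ds,\qquad X(0)=\xi,
\end{equation*}
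has a unique continuous solution on $[0,\infty)$, which we call the \emph{flow of $h$ from $\xi$}. It is Lipschitz, and $X'=(Z-X)/u$ for $u>0$. If $h'(X)=0$ on $[u_*,u]$, then $Z$ is constant there and
\begin{equation}\label{eq:Free}
X(u)=Z+(u_*/u)(X(u_*)-Z).
\end{equation}
Put $S_1:=0$ and $S_k:=t_2+\cdots+t_k$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:Scaling}
Fix $h$ as above, $K\in\N$, and $T,\epsilon>0$. For $\lambda>0$ let $N$ be the first index for which $\lambda S_N\geq T$. Then $\lambda t_N^2$ and $\lambda S_N$ are bounded as $\lambda\to0$, and for all sufficiently small $\lambda$ we have $N>K$ and the following holds. Suppose that $\|\xi\|,\|x_K\|\leq2$, that $\|z_K-\xi\|\leq\sqrt\lambda$, and that \eqref{eq:Three} holds for $K<k\leq N$ with $\|G_k-\lambda h'(y_k)\|\leq2\lambda^2$. Let $(X,Z)$ be the flow of $h$ from $\xi$. Then
\begin{enumerate}[(i)]
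\item $\|x_N-X(T)\|\leq\epsilon$ and $\|z_N-Z(T)\|\leq\epsilon$;
\item for $K<k\leq N$, the points $x_k$ and $y_k$ are within distance $\epsilon$ of $[x_K,\xi]\cup X([0,T])$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:Mirror}
Let $A$ be a closed half-space, let $\mu\geq1$, and let $h:=\mu\Psi_{\omega,A}$. Suppose that $X,Z$ are continuous on $[u_0,\infty)$, that $(uX)'=Z$ and $Z'=-h'(X)$ for $u>u_0$, and that $\zeta:=\dist(Z(u_0),A)\in[1/4,2]$. Suppose also that either $u_0=0$, or $u_0\in(0,3]$ and $X(u_0)\in\partial A$. Then for small $\omega$ there is $u_*=u_0+2\zeta/\mu+o(1)$ such that:
\begin{enumerate}[(i)]
\item on $[u_0,u_*]$ the point $Z$ moves monotonically in the direction of the inner normal of $A$, and $X(u_*)\in\partial A$;
\item on $[u_*,\infty)$ the point $Z$ is constant, and is within distance $o(1)$ of the mirror image of $Z(u_0)$ in $\partial A$.
\end{enumerate}
Here $o(1)$ refers to $\omega\to0$ with $\mu$ fixed, and is uniform in the other data.
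\end{lem}

We now describe one repetition. Superscripts denote coordinates. For $n\in\N$ put
\begin{equation*}
\delta_n:=100^{-n},\qquad\eta_n:=\frac{\delta_{n+1}}{10},\qquad\kappa_n:=\sqrt{\frac{1-\delta_n}{1+\delta_n}}\in[0.99,1],\qquad\rho_n:=\frac{2\eta_n}{\kappa_n}<\frac{\delta_{n+1}}4.
\end{equation*}
For $\sigma\in\{0,1\}$ consider the half-planes
\begin{equation*}
A_n:=\{(a,b)\in\R^2:a\leq\delta_n\},\qquad M_{n,\sigma}:=\{(a,b)\in\R^2:a+\kappa_nb\geq-\delta_n-\sigma\eta_n\}.
\end{equation*}

\begin{lem}\label{lem:Switch}
For each $n$ there are $\mu_n\geq1$, $\omega_n\in(0,1]$ and $T_n>0$ such that, for all $\sigma\in\{0,1\}$ and $r\in[0.9,1.1]$, the flow of
\begin{equation*}
h_{n,\sigma}:=\Psi_{\omega_n,A_n}+\mu_n\Psi_{\omega_n,M_{n,\sigma}}
\end{equation*}
from $(r,-\sigma\rho_n)$ has the following properties:
\begin{enumerate}[(i)]
\item $X^1(u)\geq-\delta_n+\sigma\eta_n-\eta_n/2$ and $X^2(u)\geq-\rho_n-\eta_n/2$ for all $u\geq0$;
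\item $X(T_n)$ and $Z(T_n)$ belong to $[-\delta_n/4,\delta_n/4]\times[r-4\delta_n,r+4\delta_n]$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $n$. Take $\mu:=100/\eta$ and $T:=200/\delta$, and let $\omega$ be small. Put $a_0:=-\delta+\sigma\eta$ and $b_0:=-\sigma\rho$. Then $(a,b_0)\in M_\sigma$ if and only if $a\geq a_0$.

Until $X^1$ reaches $a_0$, only the first term of $h_\sigma$ acts, and $X^2=Z^2=b_0$. By Lemma \ref{lem:Mirror}, at a time $2(r-\delta)+o(1)$ we have $X^1=\delta$ and $Z^1=2\delta-r+o(1)$. By \eqref{eq:Free}, $X$ then reaches $(a_0,b_0)$ at a time $u_0\in[1,2.5]$, and
\begin{equation*}
Z(u_0)=(a_0-\ell+o(1),\,b_0),\qquad\ell:=r-3\delta+\sigma\eta\in[0.87,1.1].
\end{equation*}

From time $u_0$ on, we let only the second term act. We have $\dist(Z(u_0),M_\sigma)=\ell/\sqrt{1+\kappa^2}+o(1)\in[0.6,0.8]$. By Lemma \ref{lem:Mirror}, after an additional time of at most $2/\mu$ the point $Z$ attains its final value
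\begin{equation*}
Z_\infty=(a_0,b_0)+\ell\Big(\frac{1-\kappa^2}{1+\kappa^2},\frac{2\kappa}{1+\kappa^2}\Big)+o(1)=(a_0,b_0)+\ell\big(\delta,\sqrt{1-\delta^2}\big)+o(1).
\end{equation*}
Hence $|Z_\infty^1|\leq0.15\delta$ and $|Z_\infty^2-r|\leq3.1\delta$ for small $\omega$. During this additional time $Z$, and therefore $X$, stays within distance $2$ of $(a_0,b_0)$. So $\|X'\|\leq4$, and $X$ moves by at most $8/\mu<\eta/2$. Afterwards $X$ moves along a segment towards $Z_\infty$, and both of its coordinates increase. In particular $X^1<\delta$ after time $u_0$, so the first term indeed exerts no force and we have described the flow of $h_\sigma$. This proves (i). By \eqref{eq:Free}, $\|X(T)-Z_\infty\|\leq12/T=0.06\delta$, which proves (ii).
\end{proof}

Next we join the repetitions, on widely separated time scales. Positive numbers $\lambda_1,\lambda_2,\ldots$ and integers $1=K_1<K_2<\cdots$ will be chosen in Lemma \ref{lem:Chain}, and $\lambda_0:=1$. On $\R^n$ or $\ell_2$, we regard $h_{j,\sigma}$ as a function of the coordinates $j,j+1$, and write $q_j(x):=q(x^j)$.

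\begin{defin}
An \emph{$n$-chain} with pattern $\sigma_1,\ldots,\sigma_{n-1}\in\{0,1\}$ is a solution of \eqref{eq:Three} in $\R^n$ with $x_1=z_1=(1,-\sigma_1\rho_1,\ldots,-\sigma_{n-1}\rho_{n-1})$ and $G_k=\widehat G_k+(0,\ldots,0,\pi_k)$, where
\begin{equation}\label{eq:Force}
\widehat G_k:=\sum_{j<n:\ k\leq K_{j+1}}\lambda_jh_{j,\sigma_j}'(y_k)+\sum_{j<n}\lambda_j^2q_j'(y_k),
\end{equation}
and where the real numbers $\pi_k$ are arbitrary except that $|\pi_k|\leq\lambda_{n-1}^2$ for $k\leq K_n$. An \emph{infinite chain} is defined in the same way in $\ell_2$, with $n=\infty$ and $G_k=\widehat G_k$.
\end{defin}

Thus the $j$-th repetition is switched off after step $K_{j+1}$. We will see that in the cases of interest this changes nothing.

\begin{lem}\label{lem:Chain}
The numbers $\lambda_n$ and $K_n$ can be chosen so that
\begin{equation}\label{eq:Lambda}
\lambda_n(2+\mu_n)\leq\min\{\lambda_{n-1}^2,\ 2^{-n-2}\omega_n\},\quad\forall\,n\in\N,
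\end{equation}
and so that, for each $n$, every $n$-chain satisfies:
\begin{enumerate}[(a)]
\item $x_k^j,y_k^j\geq-\delta_j-(1-\sigma_j)\eta_j$ for all $j<n$ and all $k$;
\item $|x_k^j|,|y_k^j|\leq\delta_j/2$ for all $j<n$ and $k>K_{j+1}$;
\item $x_k^n,y_k^n\geq-\delta_n/2$ for all $k\leq K_n$;
\item $x_{K_n}^n$ and $z_{K_n}^n$ differ from $1$ by at most $5\sum_{j<n}\delta_j$, and so belong to $[0.9,1.1]$.
\end{enumerate}
The first $n$ coordinates of any longer (finite or infinite) chain form an $n$-chain.
\end{lem}

\begin{proof}
The last statement follows from \eqref{eq:Lambda}, since the terms with $j\geq n$ exert on the first $n$ coordinates only a force on coordinate $n$, of size at most $\lambda_n(2+\mu_n)$. For $n=1$ the properties are trivial. Suppose that $\lambda_1,\ldots,\lambda_{n-1}$ and $K_1,\ldots,K_n$ have been chosen and that the properties hold for $n$-chains. Let $\lambda=\lambda_n$ satisfy \eqref{eq:Lambda} and be small enough for what follows. Let $K_{n+1}$ be the index $N$ of Lemma \ref{lem:Scaling}, applied to both $h_{n,0}$ and $h_{n,1}$ with $K=K_n$, $T=T_n$ and $\epsilon=\eta_n/2$.

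Consider an $(n+1)$-chain. Its first $n$ coordinates form an $n$-chain, so (a) and (b) hold for $j<n$, and $r:=z_{K_n}^n$ and $x_{K_n}^n$ belong to $[0.9,1.1]$. Up to step $K_n$ the force on coordinate $n+1$ is $O(\lambda)$. So up to this step that coordinate stays within distance $\sqrt\lambda\leq\eta_n/2$ of $-\sigma_n\rho_n$. For $K_n<k\leq N$ the force on the coordinates $n,n+1$ differs from $\lambda h_{n,\sigma_n}'(y_k)$ by at most $2\lambda^2$. Hence Lemmas \ref{lem:Scaling} and \ref{lem:Switch} apply with $\xi=(r,-\sigma_n\rho_n)$.

Together with (c) for the $n$-chain, they give (a) for $j=n$ and $k\leq N$. They also give (c) and (d) for the $(n+1)$-chain, because $\rho_n+\eta_n\leq\delta_{n+1}/2$ and $4\delta_n+\epsilon\leq5\delta_n$. Finally, they give $|x_N^n|,|z_N^n|\leq\delta_n/3$. For $k>N$ the force on coordinate $n$ is $\lambda^2q'(y_k^n)$. So by \eqref{eq:Trap},
\begin{equation*}
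|z_k^n|^2\leq\delta_n^2/9+O(\lambda)\leq\delta_n^2/4,\quad\forall\,k\geq N.
\end{equation*}
By \eqref{eq:Hull} this proves (b) for $j=n$, and with it the rest of (a). All the smallness requirements on $\lambda$ were independent of the chain.
\end{proof}

The last lemma ends a chain by turning the height of its last coordinate into a prescribed displacement. Let $Y$ be a separable real Hilbert space (possibly $\{0\}$), and let $C\subseteq Y$ be a closed convex set such that
\begin{equation}\label{eq:C}
B[0,r_C]\subseteq C\subseteq B[0,1/4]\quad\textnormal{for some }r_C>0.
\end{equation}
Put $\tau_n:=\min\{\delta_n,r_C\}$. The superscript $Y$ denotes the component in $Y$.

\begin{lem}\label{lem:Exit}
Let $n\geq2$ and $\hat s\in C$. There is a convex function $\chi:\R\times Y\to[0,\infty)$, whose derivative has an arbitrarily small Lipschitz constant, with the following properties.
\begin{enumerate}[(i)]
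\item $\chi=0$ on $\{0\}\times C$, and $\chi(b,s)\geq cq(b)$ for some $c>0$ and all $b,s$.
\item Consider \eqref{eq:Three} in $\R^n\times Y$, where the force is the sum of \eqref{eq:Force}, for the pattern $(0,\ldots,0,1)$, and of $\chi'(y_k^n,y_k^Y)$. Start from the initial point of this pattern, with $x_1^Y=z_1^Y=s_0$. For each $s\in C$ with $\|s-\hat s\|\leq\tau_n/4$ there is $s_0$ with $\|s_0\|\leq\tau_n/2$ such that the component in $\R^n$ is an $n$-chain, $y_k^n\geq-\delta_n$ and $y_k^Y\in C$ for all $k$, and $x_k^Y\to s$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\tau:=\tau_n$. Let $r\in[0.9,1.1]$ be the value of $z_{K_n}^n$ in the $n$-chain with the given pattern and with $\pi_k\equiv0$. Let
\begin{equation*}
A:=\{(b,s):2rb-2\langle\hat s,s\rangle\leq r^2-\|\hat s\|^2\},\qquad\chi(b,s):=\lambda\Psi_{\omega,A}(b,s)+\lambda^2q(b),
\end{equation*}
where $\omega$ and $\lambda$ will be chosen below. The half-space $A$ has the inner normal $(-r,\hat s)$. It contains $(-\infty,1/4]\times C$, because $r/2+3/16\leq r^2$. This gives (i).

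Let $\|s_0\|\leq\tau/2$ and $\xi:=(r,s_0)$. Then $\dist(\xi,A)\in[1/4,1]$, and the mirror image of $\xi$ in $\partial A$ is
\begin{equation*}
\xi+\Theta(-r,\hat s),\qquad\Theta:=1-\frac{2\langle\hat s,s_0\rangle}{r^2+\|\hat s\|^2},\qquad|\Theta-1|\leq\frac\tau3.
\end{equation*}
By Lemma \ref{lem:Mirror} and \eqref{eq:Free} we can fix $\omega$ and $T$, independently of $s_0$, such that the flow of $\Psi_{\omega,A}$ from $\xi$ satisfies $X^1\geq-\tau/2$ everywhere and $|X^1(T)|,|Z^1(T)|\leq\tau/2$.

Now let $\lambda$ be small. Since $\|\chi'\|\leq2\lambda\leq\lambda_{n-1}^2$, the component in $\R^n$ is an $n$-chain. Since $K_n$ is fixed and the forces are Lipschitz, $(z_{K_n}^n,z_{K_n}^Y)=\xi+O(\lambda)$. After step $K_n$ only $\chi$ acts on these two components. Lemma \ref{lem:Scaling} with $\epsilon=\tau/4$, and Lemma \ref{lem:Chain}(c),(d), give
\begin{equation*}
y_k^n\geq-\delta_n\quad(k\leq N),\qquad|x_N^n|,|z_N^n|\leq3\tau/4.
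\end{equation*}
The vector $-\Psi_{\omega,A}'$ is always a nonnegative multiple of $(-r,\hat s)$. Let $\Theta_k(-r,\hat s)$ be the total displacement of $z$ caused by the term $\lambda\Psi_{\omega,A}$ up to step $k$. Then $\Theta_k\geq0$ is nondecreasing in $k$ and continuous in $s_0$, and
\begin{equation*}
z_k^Y=s_0+\Theta_k\hat s,\qquad z_N^n=r(1-\Theta_N)+O(\lambda).
\end{equation*}
Hence $|\Theta_N-1|\leq\tau$. All these estimates are uniform in $s_0$.

Given $s$, take $s_0:=s-\alpha\hat s$ with $\alpha\in[1-\tau,1+\tau]$. Then $\|s_0\|\leq\tau/2$. The continuous map $\alpha\mapsto\Theta_N$ sends this interval into itself, so it has a fixed point. For this $\alpha$ we have $z_N^Y=s$, and $z_k^Y\in[s_0,s]\subseteq C$ for all $k\leq N$.

After step $N$, let only the term $\lambda^2q$ of $\chi$ act. Then $z_k^Y=s$, and $|z_k^n|\leq\tau$ by \eqref{eq:Trap} if $\lambda$ is small. By \eqref{eq:Hull}, $(y_k^n,y_k^Y)\in[-\tau,\tau]\times C\subseteq A$, so the other term indeed exerts no force. Finally, $x_k^Y\to s$ because $\sum_k1/t_k=\infty$.
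\end{proof}

\begin{thm}\label{thm:Onto}
Let the parameters be critical and let $C\subseteq Y$ be as in \eqref{eq:C}. There are a coercive convex function $f$ on $H:=\ell_2\oplus Y$ with a $1$-Lipschitz derivative, and a unit vector $x^\circ\in\ell_2$, such that for $g=0$:
\begin{enumerate}[(i)]
\item $\argmin f=\{0\}\times C$, and the exact run from $x^\circ$ converges weakly to $0$;
\item for every minimizer $x^*$ and every $\nu>0$, the exact run from some point of $B[x^\circ,\nu]$ converges strongly to $x^*$;
\item for every minimizer $x^*$ and every $\nu>0$, some run from $x^\circ$ with $\|e_2\|,\|e_3\|\leq\nu$ and $e_k=0$ for $k\geq4$ converges strongly to $x^*$.
\end{enumerate}
\end{thm}

\begin{proof}
We construct a function which contains all the chains as exact runs.

\step{1} Index an orthonormal basis $(\bb_{n,m})$ of $\ell_2$ by the pairs $(n,m)\in\N\times\Z$ with $n\geq2$ or $m\geq0$. Denote the coordinates by $x^{n,m}$ and let $x^\circ:=\bb_{1,0}$. Put $\sigma(0):=0$ and $\sigma(m):=1$ for $m\neq0$. Consider the closed convex sets
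\begin{align*}
\mathcal A_n&:=\{x\in\ell_2:x^{n,m}\leq\delta_n\ \ \forall\,m\geq0\},\\
\mathcal M_n&:=\{x\in\ell_2:x^{n,m}+\kappa_nx^{n+1,m'}\geq-\delta_n-\sigma(m')\eta_n\ \ \forall\,m\geq0,\ m'\in\Z\},\\
\mathcal N_n&:=\{x\in\ell_2:x^{n,m}=0\ \ \forall\,m\geq0\},
\end{align*}
and the function
\begin{equation*}
f_0:=\sum_{n=1}^\infty\big(\lambda_n\Psi_{\omega_n,\mathcal A_n}+\lambda_n\mu_n\Psi_{\omega_n,\mathcal M_n}+\lambda_n^2\Psi_{1,\mathcal N_n}\big).
\end{equation*}
Every term vanishes at $0$ together with its derivative, and by \eqref{eq:Lambda} the Lipschitz constants of the derivatives sum to at most $1/4$. So $f_0$ is finite and convex, and $f_0'$ is $(1/4)$-Lipschitz.

\step{2} An \emph{itinerary} is a sequence of integers $m_1=0,m_2,\ldots$ which either is infinite and nonnegative, or ends at its first negative term $m_n$. Its pattern is $\sigma_j:=\sigma(m_{j+1})$. We place a chain with this pattern in $\ell_2$ by sending its $j$-th coordinate vector to $\bb_{j,m_j}$. In the finite case we assume that $y_k^n\geq-\delta_n$ for all $k$. We claim that
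\begin{equation}\label{eq:Claim}
f_0'(y_k)=\widehat G_k,\quad\forall\,k\geq2.
\end{equation}

In the finite case $y_k$ belongs to all the sets with index $j\geq n$, since the coordinates involved vanish. Consider an index $j$ with $m_j\geq0$. By Lemma \ref{lem:Chain}(a) or by assumption, $y_k^{j+1}\geq-2\delta_{j+1}$. So $y_k$ satisfies the inequalities of $\mathcal M_j$ with $m\neq m_j$. It also satisfies those with $m=m_j$ and $m'\neq m_{j+1}$. Indeed, if $\sigma_j=1$, then $y_k^j\geq-\delta_j$; and if $\sigma_j=0$, then $\sigma(m')=1$ and $y_k^j\geq-\delta_j-\eta_j$.

One inequality remains, namely the one which defines $M_{j,\sigma_j}$. The projection onto the corresponding half-space decreases no coordinate, so it preserves the other inequalities. Hence at $y_k$ it coincides with the projection onto $\mathcal M_j$. The projections onto $\mathcal A_j$ and $\mathcal N_j$ change only the coordinate $y_k^j$. By \eqref{eq:Huber}, the $j$-th term of $f_0$ has the derivative $\lambda_jh_{j,\sigma_j}'(y_k)+\lambda_j^2q_j'(y_k)$ at $y_k$.

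If $k>K_{j+1}$, then $|y_k^j|\leq\delta_j/2$ and $y_k^{j+1}\geq-\delta_j/2$. So $(y_k^j,y_k^{j+1})\in A_j\cap M_{j,\sigma_j}$ and $h_{j,\sigma_j}'(y_k)=0$. This proves \eqref{eq:Claim}.

\step{3} Let $(\hat s_m)_{m<0}$ be dense in $C$. For $n\geq2$ and $m<0$ let $\chi_{n,m}$ be given by Lemma \ref{lem:Exit} for $n$ and $\hat s_m$, with Lipschitz constants of the derivatives whose sum is at most $1/4$. Put
\begin{equation*}
f_1(x,s):=f_0(x)+\sum_{n\geq2,\ m<0}\chi_{n,m}(x^{n,m},s)+\tfrac18\dist(s,C)^2.
\end{equation*}
This function is nonnegative and vanishes exactly on $\{0\}\times C$. By Lemma \ref{lem:Standard}(ii) and \eqref{eq:Hull}, some ball $B[0,R]$, $R\geq2$, contains the points $y_k$ of all the exact runs for $f_1$ from $B[0,2]$. Let $f:=f_1+\frac18\dist(\cdot,B[0,R])^2$. Then $f$ is coercive and convex, and $f'$ is $1$-Lipschitz. Moreover, $f$ has the same minimizers as $f_1$ and the same exact runs from $B[0,2]$. Along these runs $f(x_k)\to0$, by Lemma \ref{lem:Standard}(ii).

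\step{4} Place an infinite chain along an infinite itinerary with the same pattern, with component $0$ in $Y$. The terms of $f_1$ other than $f_0$ are minimal at the points $y_k$, so their derivatives vanish there. By \eqref{eq:Claim}, the chain is an exact run for $f$. The itinerary $0,0,\ldots$ gives the run from $x^\circ$. This run is bounded, and its weak cluster points are minimizers with component $0$ in $Y$. This proves (i).

\step{5} Let $x^*=(0,s)$ with $s\in C$. Choose $n\geq2$ with $2\delta_n\leq\nu$, and $m<0$ with $\|s-\hat s_m\|\leq\tau_n/4$. Place the solution given by Lemma \ref{lem:Exit}(ii) along the itinerary $0,\ldots,0,m$ of length $n$. Since $y_k^Y\in C$, the terms of $f_1$ other than $f_0$ and $\chi_{n,m}$ are minimal at $y_k$. By \eqref{eq:Claim}, we have obtained the exact run from
\begin{equation*}
x_1=(x^\circ-\rho_{n-1}\bb_{n,m},\ s_0),\qquad\|x_1-x^\circ\|\leq\delta_n.
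\end{equation*}
Its component in $Y$ tends to $s$. Each of its $n$ remaining coordinates tends to $0$, because $f(x_k)\to0$ and $f$ dominates a positive multiple of $q$ applied to that coordinate. This proves (ii). Remark \ref{rem:Convert}, with $\Delta_1:=x^\circ-x_1$ and $\Delta_k:=0$ for $k\geq2$, gives (iii).
\end{proof}

\begin{thm}\label{thm:NoTolerance}
Let the parameters be critical, and let $f$ and $x^\circ$ be those constructed in Theorem \ref{thm:Onto} for $Y=\{0\}$. There is a continuous convex function $g:\ell_2\to[0,\infty)$ such that $F=f+g$ is coercive, has the unique minimizer $0$, and has the following property. For every sequence of positive numbers $(\epsilon_k)_{k\geq2}$, some run from $x^\circ$ with $\|e_k\|\leq\epsilon_k$ for all $k$ satisfies
\begin{equation*}
\limsup_{k\to\infty}F(x_k)=\infty.
\end{equation*}
\end{thm}

\begin{proof}
Let $(r_m)_{m\geq1}$ be a list of the rational numbers in $[1/2,\infty)$ in which each of them occurs infinitely often. Put
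\begin{equation*}
g(x):=\sum_{n\geq2}\sum_{m\geq1}m\max\{0,\ x^{n,m}-r_m\}.
\end{equation*}
On any ball of radius $1/4$ all but finitely many terms vanish. So $g$ is finite, continuous and convex. Since $g\geq0=g(0)$, the function $F$ is coercive and its only minimizer is $0$.

We may assume that $(\epsilon_k)$ is nonincreasing. Choose $n_0$ such that $\sum_{j\geq n_0}\rho_j\leq\epsilon_3/4$. Consider the infinite chain with $\sigma_j=0$ for $j<n_0$ and $\sigma_j=1$ for $j\geq n_0$. For $n>n_0$, Lemma \ref{lem:Chain}(b),(d) shows that the number $H_n:=\sup_kx_k^n$ is at least $0.9$ and is attained at some $k_n\geq2$. Put $\alpha_n:=2^{-n}\epsilon_{k_n+2}/4$.

These numbers do not depend on the itinerary along which the chain is placed, so we can choose the itinerary now. Let $m_n:=0$ for $n\leq n_0$. For $n>n_0$ choose $m_n\geq1$ such that
\begin{equation*}
H_n\leq r_{m_n}\leq H_n+\alpha_n/2,\qquad m_n\geq2n/\alpha_n.
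\end{equation*}
By Step 4 of the previous proof, the chain placed along this itinerary is an exact run $(x_k)$ for $f$. By construction $g(x_k)=0$, and so $\prox_g(x_k)=x_k$, for all $k$. Therefore $(x_k)$ is also an exact run for $f+g$.

Let $\Delta_1:=x^\circ-x_1$, and for $k\geq2$ let $\Delta_k$ be the sum of the vectors $\alpha_n\bb_{n,m_n}$ over all $n>n_0$ with $k_n=k$. Then $\|\Delta_k\|\leq\epsilon_{k+2}/4$ for all $k\geq1$. By Remark \ref{rem:Convert}, $(x_k+\Delta_k)$ is a run from $x^\circ$ with $\|e_k\|\leq\epsilon_k$. For every $n>n_0$,
\begin{equation*}
F(x_{k_n}+\Delta_{k_n})\geq m_n(H_n+\alpha_n-r_{m_n})\geq n.
\end{equation*}
Since $F$ is finite, the assertion follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:NoTolerance} is consistent with \cite[Theorem 3.6]{RD}, where the bound on $e_k$ depends on the current iterate. By \eqref{eq:Radius}, a finite $F$ is bounded on all the balls of some fixed radius, so for a small enough radius that adaptive bound can be positive at every step. Our theorem says that no positive sequence can replace it for all the runs at once. The failure concerns the computed points $x_k$. If $\sum_kt_k\epsilon_k\leq1$, then the points $p(y_k)$, which in this model are not available, still have values $O(1/k^2)$ by Lemma \ref{lem:Standard}.
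\end{remark}

\begin{remark}
The size of $C$ in \eqref{eq:C} is only a normalization. After a translation and the rescaling $f\mapsto c^2f(\cdot/c)$, any bounded closed convex subset of $Y$ with nonempty interior can be prescribed. Both theorems also apply to the backtracking version of FISTA with initial constant $1$, since this constant is never increased.
\end{remark}

\section{Superiorization}\label{sec:Superiorization}
\subsection{Background}
In the general form of superiorization suggested in \cite[Section 4]{RD}, one chooses among the perturbed sequences of a resilient algorithm. If superiority is judged by the limit, then the possible gain is determined by the set of limits on offer. For a problem, a starting point and $\nu>0$, let $\mathcal R(\nu)$ be the set of weak limits of the runs from this point with $\sum_kt_k\|e_k\|\leq\nu$. For the non-accelerated method its diameter is at most $2\nu$.

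\subsection{Our contribution}
The previous sections determine when a small budget confines the limit. The same condition decides whether the errors can be bounded in advance.

\begin{cor}\label{cor:Dichotomy}
Suppose that $\theta:=\lim_k\theta_k$ exists. Then the following are equivalent:
\begin{enumerate}[(I)]
\item $\theta<1$;
\item every exact run on every problem is stable;
\item for every problem and every starting point, the diameter of $\mathcal R(\nu)$ tends to $0$ as $\nu\to0$;
\item for every problem with a finite $g$, every starting point has a tolerance sequence.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{thm:Stable} and Corollary \ref{cor:Tolerance}, (I) implies (II) and (IV). By the weak lower semicontinuity of the norm, (II) implies (III). If $\theta=1$, then Theorem \ref{thm:Onto}(iii) with $C=[-1/4,1/4]$ contradicts (III), and Theorem \ref{thm:NoTolerance} contradicts (IV).
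\end{proof}

In the example of Theorem \ref{thm:Onto}, the set $\mathcal R(\nu)$ contains every minimizer, for every $\nu>0$. So for any cost function which attains its minimum on the solution set, two arbitrarily small errors lead FISTA to a solution of minimal cost, and the rate $O(1/k^2)$ is kept. With subcritical parameters, the possible gain in a continuous cost function tends to zero with the budget, on every problem.

\subsection{Concluding remarks}
Our examples show what cannot be proved about FISTA in general, and we do not claim that they are typical. They use infinitely many dimensions. For Theorem \ref{thm:NoTolerance} this is necessary, by Remark \ref{rem:Double}. We do not know whether an exact run of FISTA in $\R^n$ can be unstable. We have also left aside irregular parameters, for which $\liminf_k\theta_k<\limsup_k\theta_k=1$.

\section{Appendix}\label{sec:Appendix}
Here we prove the three lemmas whose proofs were postponed.

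\begin{proof}[{\bf Proof of Lemma \ref{lem:Standard}}]
Apply \eqref{eq:Basic} with $y=y_k$ and $x=(1-1/t_k)p_{k-1}+w/t_k$, and multiply by $t_k^2$. We have $t_k(p_k-x)=z_k-w$ and $t_k(y_k-x)=z_{k-1}+t_kd_k-w$. By convexity, $t_k^2F(x)\leq(t_k^2-t_k)F_{k-1}+t_kF(w)$. Since $t_k^2-t_k=t_{k-1}^2-(1-\theta_k)t_k$, this proves (i).

Let $E_k:=2t_k^2F_k+\|z_k\|^2$. With $w=0$, \eqref{eq:Energy} gives
\begin{equation}\label{eq:E}
E_k+2(1-\theta_k)t_kF_{k-1}\leq\big(\sqrt{E_{k-1}}+t_k\|d_k\|\big)^2.
\end{equation}
By \eqref{eq:Basic}, $2F_2+\|p_2\|^2\leq R^2$, so $E_2$ is bounded in terms of $R$ and $t_2$. By \eqref{eq:d} and \eqref{eq:E}, $\sqrt{E_k}\leq\sqrt{E_2}+8$. Since $p_k$ is a convex combination of $p_{k-1}$ and $z_k$, this proves (ii).

Summing \eqref{eq:E} bounds $\sum_k(1-\theta_k)t_kF_{k-1}$ uniformly over the runs. In the subcritical case this, together with (ii) for finitely many terms, bounds $\sum_kt_kF_{k-1}$, and hence $\sum_kt_kF_k$. With $w=p_{k-1}$, \eqref{eq:Energy} gives
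\begin{equation*}
W_k+(t_k-\tfrac12)\|v_k\|^2\leq W_{k-1}+t_kF_{k-1}+(2B+4)t_k\|d_k\|.
\end{equation*}
So $\sum_kt_k\|v_k\|^2$ is uniformly bounded and $(W_k)$ converges. The limit is $0$, because $\sum_kW_k/t_k<\infty$ and $\sum_k1/t_k=\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Scaling}}]
The implied constants depend only on $h$, $K$, $T$ and the parameters. Since $t_k^2=t_2^2+\sum_{j=3}^k\theta_jt_j$ and $\theta_j\to1$, we have $c_k:=S_k/t_k^2\to1$. Together with $S_N\leq T/\lambda+t_N$, this gives $t_N=O(\lambda^{-1/2})$. Put $u_k:=\lambda S_k$. Then $u_k-u_{k-1}=\lambda t_k=O(\sqrt\lambda)$ for $k\leq N$, and $u_N=T+O(\sqrt\lambda)$. Clearly $N\to\infty$ as $\lambda\to0$.

Since $G_k=O(\lambda)$, we have $\|z_k-\xi\|\leq\sqrt\lambda+O(u_k)$. By \eqref{eq:Hull}, all the iterates with $K\leq k\leq N$ are bounded, and
\begin{equation}\label{eq:Early}
\dist(x_k,[x_K,\xi])\leq\sqrt\lambda+O(u_k),\qquad\|y_k-x_k\|=\|G_k\|=O(\lambda)
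\end{equation}
for $K<k\leq N$. From \eqref{eq:Three} and the definition of the flow,
\begin{align*}
S_kx_k-S_{k-1}x_{k-1}&=t_kz_k+t_k(c_k-1)(z_k-x_{k-1}),\\
S_kX(u_k)-S_{k-1}X(u_{k-1})&=\frac1\lambda\int_{u_{k-1}}^{u_k}Z(s)\,ds=t_kZ(u_k)+t_kO(\sqrt\lambda).
\end{align*}
Put $a_k:=\max_{K\leq j\leq k}\|z_j-Z(u_j)\|$ and $b_k:=(S_K+\sum_{j=2}^kt_j|c_j-1|)/S_k$. The numbers $b_k$ do not depend on $\lambda$ and tend to $0$. By subtracting the two identities and summing,
\begin{equation}\label{eq:Late}
\|x_k-X(u_k)\|\leq a_k+O(b_k+\sqrt\lambda).
\end{equation}
Also $a_K=O(\sqrt\lambda)$ and $a_k\leq a_{k-1}+O(\sqrt\lambda)$. Since $h'$ and $X$ are Lipschitz, comparing the increments of $z_k$ and $Z(u_k)$ now gives
\begin{equation*}
a_k\leq a_{k-1}+\lambda t_k\,O(a_{k-1}+b_k+\sqrt\lambda).
\end{equation*}
By the discrete Gronwall inequality, $a_N=O(\sqrt\lambda+\lambda\sum_{k=2}^Nt_kb_k)$. This tends to $0$ with $\lambda$, because $b_k\to0$ and $\lambda S_N$ is bounded. With \eqref{eq:Late} this proves (i). For (ii), fix $k_0$, independently of $\lambda$, such that the term $O(b_k)$ in \eqref{eq:Late} is at most $\epsilon/2$ for $k\geq k_0$. Then use \eqref{eq:Late} for $k\geq k_0$, and \eqref{eq:Early} for $k<k_0$ and for passing from $x_k$ to $y_k$.
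\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Mirror}}]
The component of $Z$ parallel to $\partial A$ is constant. Let $P(u)$ be $u$ times the signed distance of $X(u)$ from $\partial A$, counted as positive outside $A$. Then $P'$ is the signed distance of $Z$, and
\begin{equation*}
P(u_0)=0,\qquad P'(u_0)=\zeta,\qquad P''(u)=-\mu\psi_\omega'(P(u)/u)\in[-\mu,0].
\end{equation*}
Let $u_1:=u_0+2\zeta/\mu\leq7$ and $P_0(u):=\frac\mu2(u-u_0)(u_1-u)$. Then $P\geq P_0$. Put $\tau:=\sqrt{14\omega}$. On $[u_0+\tau,u_1-\tau]$ we have $P(u)/u\geq\tau^2/14=\omega$, and so $P''=-\mu=P_0''$. Hence $0\leq P'-P_0'\leq2\mu\tau$ on $[u_0,u_1]$. It follows that $0\leq P(u_1)\leq8\tau$ and, for small $\omega$,
\begin{equation*}
-\zeta\leq P'(u_1)\leq-\zeta+2\mu\tau\leq-1/8.
\end{equation*}
Since $P$ is concave, it vanishes at some $u_*\in[u_1,u_1+64\tau]$ and is negative afterwards. So on $[u_*,\infty)$ the function $P'$ is constant, and it equals $-\zeta+O(\mu\tau)$.
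\end{proof}

\end{document}
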